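# Random-matrix universality of purification in a local monitored circuit with large fixed site dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bulchandani, Sondhi and Chalker solved a Fokker–Planck equation for the singular values of Kraus operators of a monitored quantum dot, and conjectured that its behaviour is shared by the entangling phase of spatially local circuits. We prove a Born-rule form of this conjecture. Our model is a one-dimensional Haar-random brickwork circuit in which a fixed fraction of the qubits of each site is measured after every gate. The unmeasured dimension of a site must exceed an absolute constant, but it does not grow with the length of the chain. On a time scale exponential in this length, the spectrum of a state started maximally mixed on a random $k$-dimensional subspace converges to the exact $k$-level solution, weighted by its Born factor. The normalized squared singular values of the full Kraus operator converge to the $k\to\infty$ limit of that solution.

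## I. Introduction

A many-body system that is scrambled faster than it is measured can hide quantum information from an observer for a very long time [1,2]. In this entangling phase, a mixed state purifies only after a time $\tau_{\rm P}$ that is exponential in the system size. Every local process is much faster, so it is natural to ask whether the dynamics at times of order $\tau_{\rm P}$ retains any trace of locality.

The reference model without locality is the monitored quantum dot, in which a Haar-random unitary on the whole Hilbert space precedes each measurement. For weak measurements, Bulchandani, Sondhi and Chalker [3] showed that the shifted logarithms $z_1>\dots>z_k$ of the singular values of a $k$-dimensional Kraus operator follow the isotropic Brownian motion of Ref. [4]. Their joint density at $x=t/\tau_{\rm P}$ is

$$
P_k(\vec z,x)\propto e^{-2|\vec z|^2/x}\prod_{m<n}(z_m-z_n)\sinh(z_m-z_n). \tag{1}
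$$

They conjectured that the behaviour of the dot is universal in entangling phases, including those of spatially local circuits.

Equation (1) gives equal weight to all measurement records. The Born-rule problem, which multiplies it by $\sum_ne^{2z_n}$, was solved for a continuously monitored dot by Gerbino, Le Doussal, Giachetti and De Luca [5]. De Luca, Liu, Nahum and Zhou [6] formulated the scaling limit for local circuits and argued for its universality by the replica trick. Other universality classes have since been identified for real and Clifford dynamics [7,8]. On the rigorous side, Ahn [9] proved universality of the largest singular values for a class of products of independent, unitarily invariant matrices. The layers of a local circuit are not unitarily invariant, and under the Born rule they are not independent. We know of no earlier proof of the conjecture for a local circuit with Haar-random gates.

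Here we give one for a chain of coupled dots. The size of each dot and the density of measurements stay fixed as the chain grows, and no scrambling interval is inserted between measurements. The main obstacle is that the normalization of a trajectory fluctuates by factors that grow with the spacetime volume. We avoid it by averaging over only a number of gates proportional to the length of the chain, chosen adaptively.

Several ingredients have precedents. McGinley, Ho and Malz [10] split each random element of a shallow circuit into its mean and its fluctuation, and grouped the resulting terms by domain walls. Exchanging two copies across a separating set is a standard device of lattice statistical mechanics [11]. The sum over permutations in Section IV has the form expected from Ref. [6] and from the theory of Scrooge ensembles [12].

The paper is organized by time scale. Section II defines the model and states the theorem. Section III proves decoupling at linear depth and estimates $\tau_{\rm P}$. Section IV shows that longer stretches of the circuit reproduce four moments of a Gaussian matrix model. Section V derives the Fokker–Planck equation.

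## II. A chain of monitored quantum dots

### A. Kraus operator ensembles

Consider an open chain of $L\ge4$ sites, with $L$ even. Each site holds $\nu$ qubits, of which the first $p\nu\in\{1,\dots,\nu-1\}$ are monitored. Put

$$
q=2^\nu,\qquad \chi=2^{(1-p)\nu},\qquad M=\chi^L .
$$

Odd layers act on the pairs $(1,2),(3,4),\dots$ and even layers on $(2,3),\dots,(L-2,L-1)$. Each gate is an independent Haar unitary in $U(q^2)$, followed by projective $Z$ measurements of the monitored qubits of its two sites. The monitored qubits start in a basis state, and "state" will refer to the remaining qubits.

Given the outcomes, a gate $v$ acts through a $\chi^2\times\chi^2$ block of its unitary. Let $A_v$ be $q/\chi$ times this block. For any fixed record the $A_v$ are independent and almost surely invertible, and their law does not depend on the record. We write $\mathbb E_0$ for this product law, so that $\mathbb E_0A_v^\dagger A_v=1$. The first $t$ layers form an $M\times M$ Kraus operator $K(t)$.

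For the product $K$ of any consecutive layers, define

$$
Z(E,X)=\operatorname{tr}(EKXK^\dagger).
$$

We call a probability law a *Born law* if its density with respect to $\mathbb E_0$ is proportional to $Z(E,X)$ for some nonzero $E,X\ge0$. Conditioning on earlier or later layers preserves this class.

Let $\|\cdot\|$ be the Hilbert–Schmidt norm. Write the initial state as $VV^\dagger$, where $V$ is an $M\times d$ matrix with $\|V\|=1$. Summing over records shows that the physical average over gates and outcomes is $\mathbb E_V[\,\cdot\,]=\mathbb E_0[Z(1,VV^\dagger)\,\cdot\,]$. Under this law

$$
r(t)=\frac{V^\dagger K(t)^\dagger K(t)V}{\operatorname{tr}[V^\dagger K(t)^\dagger K(t)V]} \tag{2}
$$

is a martingale. It has the same nonzero eigenvalues as the state at time $t$. Up to transposition, it is the state of a reference system $R$ that purifies the chain.

For the maximally mixed initial state we write $\mathbb E_*$ and $\rho(t)$ in place of $\mathbb E_V$ and $r(t)$. The eigenvalues of $\rho(t)$ are the normalized squared singular values of $K(t)$.

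### B. The limiting distribution

The mean purity $\gamma(t)=\mathbb E_*\operatorname{tr}\rho(t)^2$ is nondecreasing. We define the purification time from its initial slope:

$$
\Theta=\min\{t\text{ even}:\gamma(t)\ge1/L\},\qquad \tau_{\rm P}=L\Theta. \tag{3}
$$

Let $\mu_{k,x}$ be the law of $\big(e^{2z_n}/\sum_me^{2z_m}\big)_{n\le k}$ when $z_1>\dots>z_k$ has density proportional to

$$
\Big(\sum_{n=1}^ke^{2z_n}\Big)P_k(\vec z,x). \tag{4}
$$

We list spectra in decreasing order, pad them with zeros and regard them as points of $\ell^2$.

**Theorem.** *There are absolute constants $\chi_0$ and $C$ with the following property. Fix $\nu$ and $p$ with $\chi\ge\chi_0$, fix $x>0$, and let $L\to\infty$ through even integers. Sample the outcomes by the Born rule.*

*(i) For large $L$ we have $C^{-L}M\le\tau_{\rm P}\le C^LM$, and $C<\chi_0$.*

*(ii) Fix $k\ge2$, and let the initial state be maximally mixed on a Haar-random $k$-dimensional subspace of $\mathbb C^M$. Then the spectrum of the state at time $\lfloor x\tau_{\rm P}\rfloor$ converges in law to $\mu_{k,x}$.*

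*(iii) The laws $\mu_{k,x}$ have a weak limit $\mu_{\infty,x}$ as $k\to\infty$. For the maximally mixed initial state, the spectrum of $\rho(\lfloor x\tau_{\rm P}\rfloor)$ converges in law to $\mu_{\infty,x}$.*

Thus $\nu$ and $p$ enter the limit only through $\tau_{\rm P}$.

Below, $c$ and $C$ are positive absolute constants that may change from line to line. They never depend on $\chi$, and $\chi_0$ is chosen large compared with them. We write $\|F\|_{L^n}=(\mathbb E\|F\|^n)^{1/n}$, and only $2\le n\le64$ will be needed.

### C. Two estimates for truncated unitary matrices

Regard $a_v=\chi A_v$ as a vector with four legs of dimension $\chi$. Its law is invariant under phases, and $\mathbb E_0\,a_va_v^\dagger=1$.

By concentration on the unitary group [13, Ch. 5], every 1-Lipschitz function of $a_v$ deviates from its mean by more than $u$ with probability at most $2e^{-cu^2}$. For centred vectors with this property, Adamczak's Hanson–Wright inequality [14, Theorem 2.3] gives $\|a^\dagger\Sigma a-\operatorname{tr}\Sigma\|_{L^n}\le C\|\Sigma\|$ for every matrix $\Sigma$. For $m$ independent vectors it follows that

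$$
\Big\|\operatorname{tr}\Big[\Sigma\bigotimes_{v=1}^m(a_va_v^\dagger-1)\Big]\Big\|_{L^n}\le C^m\|\Sigma\|. \tag{5}
$$

To see this, apply the inequality to one vector at a time, and use Minkowski's inequality $\|(\sum_i|f_i|^2)^{1/2}\|_{L^n}^2\le\sum_i\|f_i\|_{L^n}^2$. Equation (5) also holds if some of the vectors are standard complex Gaussians of any dimension.

We also need negative moments. Since $q^2\ge4\chi^2$, the unscaled block $A^\circ$ has density proportional to $\det(1-A^{\circ\dagger}A^\circ)^{q^2-2\chi^2}$ on the contractions [13, Sec. 2.2]. This density is log-concave, because the determinant is that of the positive matrix $\left(\begin{smallmatrix}1&A^\circ\\A^{\circ\dagger}&1\end{smallmatrix}\right)$, which is affine in $A^\circ$.

For isotropic log-concave vectors with bounded subgaussian constant, Paouris's theorem [15] states that

$$
\mathbb P\big(a^\dagger\Sigma a\le\epsilon^2\operatorname{tr}\Sigma\big)\le\epsilon^{\,c\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}}\qquad(0\ne\Sigma\ge0,\ \epsilon<c).
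$$

If $\Sigma$ acts as the identity on one leg, then $\operatorname{tr}\Sigma/\|\Sigma\|_{\rm op}\ge\chi$. For such $\Sigma$ and $\chi\ge\chi_0$,

$$
\big\|\operatorname{tr}\Sigma\,/\,a^\dagger\Sigma a\big\|_{L^n}\le C. \tag{6}
$$

## III. Short times: decoupling and the purification time

In Sections III A–D, $K$ consists of $T=6L$ consecutive layers, starting with either parity.

### A. Expansion in domain walls

A *bond* joins two successive gates on the same site. Choose a set $W$ of gates and freeze all the others. For $E,X\ge0$, the quantity $Z(E,X)$ is a positive quadratic form in $\bigotimes_{v\in W}a_v$.

Split each $a_va_v^\dagger$ into $1$, which we label 0, and $a_va_v^\dagger-1$, which we label 1. This gives $Z=\sum_sZ^s$, with $s\in\{0,1\}^W$. The term with all labels 0 is the average $\bar Z$ of $Z$ over $W$.

A leg of a gate labelled 1 is a *wall leg* if it is joined to a gate labelled 0, or if it is an output leg on which $E$ acts as the identity. Let $w(s)$ be the number of wall legs.

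A bond inside $W$ contributes a tensor factor $\sum_{i,j}|ii\rangle\langle jj|$ to the quadratic form. Tracing out one of its ends leaves the identity on the other. After the gates labelled 0 are traced out, the form therefore has a positive matrix of trace $\bar Z$ that acts as the identity on every wall leg. Its Hilbert–Schmidt norm is at most $\chi^{-w(s)/2}\bar Z$. By Eq. (5),

$$
\|Z^s/\bar Z\|_{L^n(W)}\le C^{|W|}\chi^{-w(s)/2},\qquad \|Z/\bar Z\|_{L^n(W)}\le C^{|W|}, \tag{7}
$$

where $L^n(W)$ refers to the product law of the gates in $W$.

Suppose also that $W$ is connected and contains a gate with an output leg. Then

$$
\|\bar Z(1,X)/Z(1,X)\|_{L^n(W)}\le C^{|W|}. \tag{8}
$$

Indeed, use a spanning tree to order $W$ so that the last gate has an output leg and every other gate is joined to a later one. Let $Z_j$ be the average of $Z(1,X)$ over the gates after the $j$th. As a form in the $j$th gate, $Z_j$ has trace $Z_{j-1}$ and acts as the identity on one leg. Equation (6) applies conditionally to each ratio $Z_{j-1}/Z_j$, which proves Eq. (8).

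Both bounds are uniform in the frozen gates.

### B. Following the walls

Gates and bonds form a connected planar graph. Each bounded face has three or four gates and spans three layers, and any two consecutive layers form a connected subgraph.

Given a labelling $b$ of all gates by 0 and 1, we read part of it as follows. Start by reading a connected set $W_0$. At each stage, let $W$ be the set read so far, and let $I$ be the set of bonds with both ends in $W$ and unequal labels. If $|I|<L$ and some bounded face containing a bond of $I$ has an unread gate, read the whole of the first such face in a fixed order. Otherwise stop.

Each step reads at most two gates, and each bond of $I$ causes at most two steps. There are therefore at most $2L$ steps, and the final set $W$ is connected with $|W|\le|W_0|+4L$. The possible outcomes $(W,b|_W)$ number at most $2^{|W_0|+4L}$. They partition the labellings, and within each class the unread labels are unconstrained.

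If the procedure stops with $|I|<L$, every bounded face that meets $I$ has been read completely. Every bounded face then contains an even number of bonds of $I$. Since these faces generate all cycles, there is a labelling $\tilde b$ of all gates whose unequal bonds are exactly those of $I$. As $W$ is connected, we can take $\tilde b=b$ on $W$. This labelling depends only on the outcome.

### C. Loss of memory of the initial state

Let $E\ge0$ act as the identity on a set $S$ of sites, and let $X,X'\ge0$ be nonzero. We claim that under every Born law

$$
\Big\|\frac{Z(E,X)}{Z(1,X)}-\frac{Z(E,X')}{Z(1,X')}\Big\|_{L^8}\le C^L\chi^{-|S|/2}\,\frac{\operatorname{tr}E}{M}. \tag{9}
$$

Put the two fractions over a common denominator and expand the numerator over all gates:

$$
\sum_{s,s'}\big[Z^s(E,X)Z^{s'}(1,X')-Z^s(E,X')Z^{s'}(1,X)\big].
$$

Group the terms by the outcome of the procedure above, applied to $b=\max(s,s')$ with $W_0$ the last two layers. Let $j$ equal $|I|$ plus the number of sites of $S$ whose last gate has $b=1$.

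*Outcomes with $j<|S|$ cancel.* Here $|I|<L$, so $\tilde b$ exists. Some site of $S$ carries no bond of $I$ and has its last gate labelled 0. Hence $\tilde b=0$ on all gates of that site. The set $W$ lies in the last $4L+2$ layers, so no bond of $I$ touches the first two layers. It follows that $\tilde b=0$ on both of them.

The set $\Omega=\{\tilde b=0\}$ therefore carries every input leg. Any other leg leaving $\Omega$ is an output leg or a bond of $I$. In both cases its end in $\Omega$ belongs to $W$, and so has $s=s'=0$. A gate labelled 0 is a product of identities on its four legs. Hence $Z^s(E,X)$ is a function of $(s|_\Omega,X)$ times a function of $(s|_{\Omega^c},E)$, and the same holds for $s'$.

Exchanging $s$ and $s'$ on $\Omega$ now preserves $b$ and turns the first product in the bracket into the second. The sum over this outcome vanishes.

*Outcomes with $j\ge|S|$ are small.* Summing over the unread labels restores the gates outside $W$. There remain at most $3^{|W|}$ pairs $s,s'\in\{0,1\}^W$, and each has $w(s)+w(s')\ge j$. Since $W$ carries every output leg, $\bar Z(E,X)=\bar Z(1,X)\operatorname{tr}E/M$.

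After division by $Z(1,X)Z(1,X')$, each term is thus $\operatorname{tr}E/M$ times two ratios of the form $Z^s/\bar Z$ and two of the form in Eq. (8). Given the gates outside $W$, the Born law has a density of the form $Z/\bar Z$. We apply Hölder's inequality with exponent 2 for this density and $L^{64}(W)$ norms for the four ratios. The $L^8$ norm of the term is then at most $C^L\chi^{-|S|/2}\operatorname{tr}E/M$. There are at most $C^L$ terms in total, and Eq. (9) follows.

### D. Decoupling from a reference

Let $\Phi_0$ be a pure state of the chain and a reference $R$ of any dimension. Let $\Phi\propto K\Phi_0K^\dagger$ and $\omega\propto KK^\dagger$ have unit trace. Subscripts denote reduced operators. For every set $B$ of sites and every Born law,

$$
\|\Phi_{BR}-\omega_B\otimes\Phi_R\|_{L^4}+\|\Phi_B-\omega_B\|_{L^4}\le C^L\chi^{-(L-|B|)/2}. \tag{10}
$$

To prove this, take independent standard complex Gaussian vectors $\phi_y$ on the sites $y\in B$ and $\xi$ on $R$. Put $\phi=\bigotimes_y\phi_y$ and $\Delta=\Phi_{BR}-\omega_B\otimes\Phi_R$. By Wick's theorem, the Gaussian average of $\langle\phi\xi|\Delta|\phi\xi\rangle^2$ is the sum of the squared norms of all reduced operators of $\Delta$. These include both operators in Eq. (10).

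On the other hand, $\langle\phi\xi|\Delta|\phi\xi\rangle$ equals $\langle\xi|\Phi_R|\xi\rangle$ times the difference in Eq. (9), with

$$
E=\phi\phi^\dagger\otimes1,\qquad X=\langle\xi|\Phi_0|\xi\rangle,\qquad X'=1.
$$

The eighth moments of $\langle\xi|\Phi_R|\xi\rangle$ and of $\operatorname{tr}E/M$ are at most $C$ and $C^L$ respectively. The Jensen and Cauchy–Schwarz inequalities give Eq. (10).

A similar argument shows that the circuit has hardly purified at depth $T$. Under every Born law,

$$
\|P\|_{L^4}\le C^LM^{-1/2},\qquad P=K^\dagger K/Z(1,1). \tag{11}
$$

For a standard Gaussian $\xi\in\mathbb C^M$, the ratio $Z(1,\xi\xi^\dagger-1)/Z(1,1)$ has mean square $\|P\|^2$ with respect to $\xi$. Treat $\xi$ as an additional tensor with $L$ legs and label 1, as Eq. (5) permits. Expand the numerator and run the procedure on $b=s$. This time let $W_0$ consist of the first two layers, the last two layers and all gates on site 1, so that $|W_0|\le5L$.

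Every outcome has at least $L$ wall legs. This is clear if $|I|\ge L$. Otherwise $\tilde b$ exists, and along each site the labels pass from 1 at $\xi$ to a traced output leg, which forces a wall leg on that site. Equations (7) and (8), used with Hölder's inequality as before, give Eq. (11).

### E. Computation of the purification time

We next bound the effect of a single layer from both sides:

$$
\|r(t+1)-r(t)\|_{L^4}\le C^LM^{-1/2}\qquad(t\ge T,\ \text{any }V), \tag{12}
$$

$$
\gamma(t+1)-\gamma(t)\ge C^{-L}M^{-1}(1-\gamma(t))^2\qquad(t\text{ even}). \tag{13}
$$

Condition on the pure state $\Phi$ of the chain and the reference at time $t$, and now put $\Delta=\Phi-\Phi_{\rm chain}\otimes\Phi_R$. For the next layer define

$$
E=\bigotimes_vA_v^\dagger A_v,\qquad f=\|\operatorname{tr}_{\rm chain}(E\Delta)\|,\qquad g=\operatorname{tr}(E\Phi).
$$

This layer has density $g$, and $\|r(t+1)-r(t)\|=f/g$. Every gate has a traced output leg, so Eq. (6), applied gate by gate, gives $\mathbb E_0g^{-6}\le C^L$.

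Expand $E=\sum_J\bigotimes_{v\in J}(A_v^\dagger A_v-1)$, and let $B(J)$ be the $2|J|$ sites covered by $J$. Each matrix element of the corresponding term has the form in Eq. (5). Every gate of $J$ contributes to $\Sigma$ the operator $\chi^{-2}1$ on its two outputs, whose norm is $\chi^{-1}$. Therefore

$$
(\mathbb E_0f^8)^{1/8}\le C^LD,\qquad D=\sum_J\chi^{-|J|}\|\Delta_{B(J)R}\|.
$$

The conditional fourth moment of the increment is $\mathbb E_0[f^4g^{-3}]\le C^LD^4$. Equation (10), applied to the preceding $T$ layers, gives $\|D\|_{L^4}\le C^L\chi^{-L/2}$. This proves Eq. (12).

For the lower bound, the second moments of a Haar unitary give $\mathbb E_0(A_v^\dagger A_v)^{\otimes2}=\theta_0+\theta_1\,\mathrm{SWAP}$, where

$$
\theta_0=\frac{q^2(q^2\chi^2-1)}{\chi^2(q^4-1)}\ge\frac12,\qquad
\theta_1=\frac{q^2(q^2-\chi^2)}{\chi^2(q^4-1)}\ge\frac1{2\chi^2}.
$$

For even $t$ the next layer covers every site, so

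$$
\mathbb E_0f^2=\sum_J\theta_0^{L/2-|J|}\theta_1^{|J|}\|\Delta_{B(J)R}\|^2\ge C^{-L}D^2 .
$$

By Hölder's inequality, the conditional mean norm of the increment is

$$
\mathbb E_0f\ge(\mathbb E_0f^2)^{3/2}(\mathbb E_0f^4)^{-1/2}\ge C^{-L}D .
$$

Keeping only the term in which $J$ is the whole layer gives $D\ge M^{-1/2}\|\Delta\|\ge M^{-1/2}(1-\operatorname{tr}r(t)^2)$. The martingale identity $\gamma(t+1)-\gamma(t)=\mathbb E_*\|\rho(t+1)-\rho(t)\|^2$ now yields Eq. (13).

Equations (11) and (12) and the monotonicity of $\gamma$ imply $\gamma(t)\le(t+1)C^L/M$. Together with Eq. (13), this shows that for large $L$

$$
C^{-L}M\le\Theta\le C^LM,\qquad \gamma(\Theta)=L^{-1}+O(2^{-L}). \tag{14}
$$

In particular $\Theta>T$. This proves part (i).

## IV. Intermediate times: emergence of Gaussian statistics

### A. Conditional moments

Work under $\mathbb E_*$. Put $K=K(T)$, $P=\rho(T)$ and $\rho=\rho(t)$, where $t\ge T$ is arbitrary. For $n\le4$, let $\pi\in S_n$ permute $n$ copies of the chain, and define the Hermitian operator

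$$
Y=\rho^{\otimes n}-\sum_{\pi\in S_n}\operatorname{tr}(\pi^{-1}\rho^{\otimes n})\,\pi P^{\otimes n},\qquad \bar Y=\mathbb E_*[Y\mid K].
$$

We will show that every fixed operator $O$ of trace norm at most one satisfies

$$
\mathbb E_*\big|M^n\operatorname{tr}(O\bar Y)\big|^2\le C^L\chi^{-L/20}. \tag{15}
$$

This estimate takes the place of the global unitary invariance of the dot.

Let $u$ be a product of independent single-site Haar unitaries. Replacing $K$ by $Ku$ preserves the law of $K$. It also preserves the conditional law of the later layers, which depends only on $KK^\dagger$. It therefore conjugates $\bar Y$ by $u^{\otimes n}$.

On $m\le8$ copies of one site, the Haar twirl of an operator $X$ is $\sum_{\sigma,\sigma'\in S_m}\mathrm{Wg}(\sigma^{-1}\sigma')\operatorname{tr}(\sigma^{-1}X)\,\sigma'$, with $|\mathrm{Wg}|\le C\chi^{-m}$ [16]. Apply this on every site with $m=2n$. The left side of Eq. (15) is then at most

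$$
C^L\,\mathbb E_*\max_\sigma\big|\operatorname{tr}[\sigma(Y\otimes Y')]\big|. \tag{16}
$$

Here $\sigma=(\sigma_y)$ assigns an element of $S_{2n}$ to each site $y$. The operator $Y'$ is built from a copy $\rho'$ of $\rho$ that is conditionally independent given $K$, so that $\bar Y\otimes\bar Y=\mathbb E_*[Y\otimes Y'\mid K]$.

For $\alpha\in\{P,\rho,\rho'\}$ let $\Psi^\alpha$ be a purification, and set

$$
\varepsilon=\sum_\alpha\sum_{|B|\le9L/10}\Big(\|\Psi^\alpha_{BR}-P_B\otimes\Psi_R^\alpha\|+\|\alpha_B-P_B\|\Big)+\sum_{\substack{\alpha\in\{P,\rho\}\\ \beta\in\{P,\rho'\}}}\ \sum_{|B|\ge L/10}(\operatorname{tr}\alpha_B\beta_B)^{1/2}.
$$

We first check that

$$
\mathbb E_*\varepsilon\le C^L\chi^{-L/20}. \tag{17}
$$

Given the product $K'$ of the later layers, $K^\dagger$ is a circuit of the same type with a Born law, and $\rho\propto K^\dagger(K'^\dagger K')K$. Equation (10) applies to $K^\dagger$ with $\omega=P$, and bounds the first sum.

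For the second sum, the martingale property gives $\mathbb E_*[\operatorname{tr}\alpha_B\beta_B\mid K]=\|P_B\|^2$. Since $\Psi^P$ is pure,

$$
\|P_B\|=\|\Psi^P_{B^cR}\|\le\|P\|+\|\Psi^P_{B^cR}-P_{B^c}\otimes\Psi^P_R\|.
$$

Equations (10) and (11) complete the proof of Eq. (17).

### B. Cancellation of the permutation sum

Equation (15) now follows from the deterministic bound

$$
|\operatorname{tr}[\sigma(Y\otimes Y')]|\le C\varepsilon\quad\text{for every }\sigma. \tag{18}
$$

We use one elementary fact. A tensor network in which no tensor is joined to itself is bounded by the product of the Euclidean norms of its tensors. This follows from Cauchy–Schwarz by merging two tensors at a time along all their common legs.

The operator $Y\otimes Y'$ is a sum of a bounded number of terms $(\kappa\otimes\kappa')(\alpha^{\otimes n}\otimes\beta^{\otimes n})$, with coefficients of modulus at most one. Here $\kappa,\kappa'\in S_n$, $\alpha\in\{P,\rho\}$ and $\beta\in\{P,\rho'\}$. After purification, the trace of such a term against $\sigma$ is a network of $2n$ unit kets and $2n$ unit bras.

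Let $B_{ij}=\{y:\sigma_y(i)=j\}$. Up to relabelling within each group of $n$ copies, these are the sets of sites along which a ket is joined to a bra. There are three cases.

*Some $B=B_{ij}$ has $L/10\le|B|\le9L/10$.* Merge the corresponding ket and bra. If they belong to different copies, with states $\alpha$ and $\alpha'$, the squared norm of the result is $\operatorname{tr}\alpha_B\alpha'_B\le\|\alpha_B\|\|\alpha'_B\|\le\varepsilon^2$. If they belong to the same copy, they also share a reference leg, and the norm is $\|\alpha_{B^c}\|\le\varepsilon$. Every term is thus at most $\varepsilon$.

If no such set exists, then for each $i$ exactly one $B_{ij}$ has more than $9L/10$ sites, because $2n\le8$. Any two large sets intersect, so these pairs $(i,j)$ define a permutation $\pi_0$. We have $\sigma_y=\pi_0$ outside a set $B_0$ of at most $8L/10$ sites.

*The permutation $\pi_0$ mixes the two groups.* A ket from one group is joined to a bra from the other along a set $B$ of more than $9L/10$ sites. Merging them gives a tensor of norm $(\operatorname{tr}\alpha_B\beta_B)^{1/2}\le\varepsilon$, so again every term is small.

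*The permutation $\pi_0=\pi_1\otimes\pi_2$ preserves the groups.* Write $\sigma=\sigma'\pi_0$, with $\sigma'$ supported on $B_0$. We claim that for all $\kappa,\kappa'$,

$$
\operatorname{tr}[\sigma'(\kappa\otimes\kappa')(\alpha^{\otimes n}\otimes\beta^{\otimes n})]
=\operatorname{tr}(\sigma'P^{\otimes2n})\operatorname{tr}(\kappa\alpha^{\otimes n})\operatorname{tr}(\kappa'\beta^{\otimes n})+O(\varepsilon). \tag{19}
$$

On $n$ copies of one purifying vector, permuting the chains by $\kappa$ is the same as permuting the references by $\kappa^{-1}$. The left side is therefore a network of the operators $\Psi^\alpha_{B_0R}$ and $\Psi^\beta_{B_0R}$. Replace them one at a time by $P_{B_0}\otimes\Psi_R$, which produces the product on the right.

In each error term, first perform the self-contractions, which are partial traces. The difference factor becomes one of those in the definition of $\varepsilon$. All other factors become density matrices, of norm at most one. This proves Eq. (19).

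By linearity,

$$
\operatorname{tr}[\sigma(Y\otimes Y')]=\operatorname{tr}(\sigma'P^{\otimes2n})\operatorname{tr}(\pi_1Y)\operatorname{tr}(\pi_2Y')+O(\varepsilon).
$$

In $\operatorname{tr}(\pi_1Y)$, the term $\pi=\pi_1^{-1}$ cancels $\operatorname{tr}(\pi_1\rho^{\otimes n})$. Every other term is at most $\operatorname{tr}P^2\le\varepsilon$. This establishes Eq. (18), and with it Eq. (15).

### C. Mapping to a Gaussian matrix model

Now start from an arbitrary $V$. Put $r_1=r(T)$ and $r_2=r(t)$, and define

$$
h=M\operatorname{tr}(V^\dagger PV),\qquad G=MV^\dagger\rho V/h .
$$

Then $r_2=G/\operatorname{tr}G$ and $\mathbb E_*[G\mid K]=r_1$. Relative to $\mathbb E_*$, the physical law $\mathbb E_V$ gives $K$ the density $h$, and gives the later layers the conditional density $\operatorname{tr}G$.

Let $\Lambda$ be a fixed operator on $(\mathbb C^d)^{\otimes n}$ with $\|\Lambda\|_{\rm op}\le1$. The operator $O=V^{\otimes n}\Lambda V^{\dagger\otimes n}$ has trace norm at most one, and

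$$
\mathbb E_*[\operatorname{tr}\Lambda G^{\otimes n}\mid K]=\sum_\pi\mathbb E_*[\operatorname{tr}\pi^{-1}\rho^{\otimes n}\mid K]\operatorname{tr}(\Lambda\pi r_1^{\otimes n})+e, \tag{20}
$$

with $e=h^{-n}M^n\operatorname{tr}(O\bar Y)$. For $0<\lambda\le1$, the event $h<\lambda$ has physical probability at most $\lambda$. Equation (15) therefore gives

$$
\mathbb E_V\min(1,|e|)\le\lambda+\lambda^{-3}C^L\chi^{-L/40}.
$$

Take $\lambda=8^{-L}$ and $\chi_0$ large. Then $|e|\le2^{-L}$ outside an event of physical probability at most $2^{-L}$, uniformly in $V$, $d$ and $t$.

By Wick's theorem, the sum in Eq. (20) is the corresponding conditional moment of

$$
\tilde G=r_1^{1/2}\,\Xi^\dagger\rho\,\Xi\,r_1^{1/2}, \tag{21}
$$

where $\Xi$ is an independent $M\times d$ matrix of standard complex Gaussians.

Define $m_j=\mathbb E_*[(\operatorname{tr}\rho^2)^j\mid K]$ for $j=1,2$. These quantities are invariant under $K\to Ku$, while $h$ averages to one over $u$. Consequently

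$$
\mathbb E_Vm_j=\mathbb E_*m_j,\qquad\text{and in particular}\quad\mathbb E_Vm_1=\gamma(t). \tag{22}
$$

### D. Absence of large jumps

Apply Eq. (20) with $n=2$ and $\Lambda=\mathrm{SWAP}$ or $\Lambda=1$. Outside the exceptional events, $\|G-r_1\|^2$ and $(\operatorname{tr}G-1)^2$ both have conditional $\mathbb E_*$-mean at most $m_1+2^{-L}$. Moreover $\|r_2-r_1\|\le\sqrt2$, and

$$
\mathbb E_V[\|r_2-r_1\|\mid K]=\mathbb E_*[\|G-r_1\operatorname{tr}G\|\mid K].
$$

With Eqs. (14) and (22), this gives, for every $V$ and $d$,

$$
\mathbb E_V\|r(t)-r(T)\|^2\le CL^{-1/2}\qquad(T\le t\le\Theta). \tag{23}
$$

We use this to show that $\gamma(\Theta)$ is not dominated by rare trajectories:

$$
\mathbb E_*\big(\operatorname{tr}\rho(\Theta)^2\big)^2\le CL^{-3/2}. \tag{24}
$$

For even $t\in(T,\Theta]$ put $\delta_t=\rho(t)-\rho(t-2)$, and let $Q=\sum_t\|\delta_t\|^2$. Let $v_t$ be the conditional mean of $\|\rho(\Theta)-\rho(t)\|^2$ given the first $t$ layers. Orthogonality of martingale increments gives

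$$
\mathbb E_*Q^2=\sum_t\mathbb E_*\|\delta_t\|^4+2\sum_t\mathbb E_*\big[\|\delta_t\|^2v_t\big].
$$

By Eq. (12), the first $T$ layers after time $t$ contribute to $v_t$ a term of $L^2$ norm at most $C^L/M$. By Eq. (23) with $V=K(t)/\|K(t)\|$, any remaining layers contribute at most $CL^{-1/2}$. Hence

$$
\mathbb E_*Q^2\le\Theta\,C^LM^{-2}+CL^{-1/2}\gamma(\Theta)\le CL^{-3/2}.
$$

Burkholder's inequality for Hilbert-space martingales [17] gives $\mathbb E_*\|\rho(\Theta)-\rho(T)\|^4\le C\,\mathbb E_*Q^2$. Combining this with Eq. (11) proves Eq. (24).

## V. Long times: the Fokker–Planck equation

### A. Convergence to a diffusion

Fix $d=k$. Let $H$ be a $k\times k$ GUE matrix with $\mathbb EH_{ij}H_{lm}=\delta_{im}\delta_{jl}$. For a smooth function $\varphi$ on the density matrices, put $F(G)=\operatorname{tr}G\;\varphi(G/\operatorname{tr}G)$ and

$$
\mathcal L\varphi(r)=\tfrac12\,\mathbb E\,F''(r)\big[r^{1/2}Hr^{1/2},\,r^{1/2}Hr^{1/2}\big].
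$$

Differentiating $F$ shows that $\mathcal L$ is the generator of

$$
dr=r^{1/2}\,dH\,r^{1/2}-r\operatorname{tr}(r\,dH), \tag{25}
$$

where $H(x)$ is the corresponding Hermitian Brownian motion. Implied constants in this subsection may depend on $k$ and $\varphi$.

Take $t=\Theta$ in Section IV C, so that $\mathbb E_V[\varphi(r_2)\mid K]=\mathbb E_*[F(G)\mid K]$. The second-order Taylor expansion of $F$ at $r_1$ has remainder $O(\|G-r_1\|^3)$ for all nonzero $G\ge0$. Near $r_1$ this is Taylor's theorem, and elsewhere it follows from $F(G)=O(\operatorname{tr}G)$.

Apply Eq. (20) to the finitely many matrix units $\Lambda$ with $n\le4$. Outside an event of probability $O(2^{-L})$, the first four conditional moments of $G$ agree with those of $\tilde G$ up to $O(2^{-L})$. The matrix $\tilde G$ has mean $r_1$, and its covariance is $m_1$ times that of $r_1^{1/2}Hr_1^{1/2}$. Its fourth central moment is $O(m_2)$ by Eq. (5). Outside that event, therefore,

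$$
\mathbb E_V[\varphi(r_2)\mid K]-\varphi(r_1)=m_1\mathcal L\varphi(r_1)+O\big((m_2+2^{-L})^{3/4}\big).
$$

Replace $r_1$ by $r(0)$, and average using Eqs. (14), (22) and (24). Uniformly in $V$,

$$
\mathbb E_V\varphi(r(\Theta))-\varphi(r(0))=\frac1L\mathcal L\varphi(r(0))+O\Big(L^{-9/8}+\mathbb E_V\|r(T)-r(0)\|\Big). \tag{26}
$$

Now let $\sqrt k\,V$ be a Haar-random isometry, so that $r(0)=1/k$. Since $\Theta$ is even, Eq. (26) applies conditionally at each time $j\Theta$, with $V$ replaced by $K(j\Theta)V/\|K(j\Theta)V\|$.

The last error term has exponentially small mean. For $j\ge1$ this follows from Eq. (12). For $j=0$ its mean is at most $\mathbb E_*\|V^\dagger(MP-1)V\|$, averaged over $V$. The second moments of a Haar isometry bound this by $O(\gamma(T)^{1/2})$, and Eq. (11) applies.

Consequently

$$
\varphi(r(j\Theta))-\frac1L\sum_{i<j}\mathcal L\varphi(r(i\Theta))
$$

is a martingale plus an error whose total variation over any $O(L)$ steps tends to zero in mean. The state space is compact, and the smooth functions form a dense algebra. By the standard compactness criterion [18, Theorems 3.9.1 and 3.9.4], the processes $x\mapsto r(\lfloor xL\rfloor\Theta)$ are tight. Every limit point solves the martingale problem for $\mathcal L$ with initial value $1/k$.

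### B. Exact solution

To identify the limit, consider

$$
d\mathcal G=\mathcal G^{1/2}\,dH\,\mathcal G^{1/2},\qquad\mathcal G(0)=1/k .
$$

Its trace is a positive martingale of mean one, because $d\operatorname{tr}\mathcal G/\operatorname{tr}\mathcal G$ has bounded coefficients. Also $d\log\det\mathcal G=\operatorname{tr}dH-\tfrac12k^2dx$. Thus $\mathcal G$ stays finite and positive definite.

The generator of $\mathcal G$ maps $F$ to $\operatorname{tr}\mathcal G\;\mathcal L\varphi(\mathcal G/\operatorname{tr}\mathcal G)$. Under the law weighted by $\operatorname{tr}\mathcal G$, the process $\mathcal G/\operatorname{tr}\mathcal G$ therefore solves our martingale problem. The coefficients of Eq. (25) are locally Lipschitz on positive definite matrices, and this solution never leaves that set. It is hence the unique solution, and it is the limit of our processes.

Write the eigenvalues of $\mathcal G$ as $k^{-1}e^{2z_n-kx/2}$. Itô's formula gives

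$$
dz_n=\tfrac12\,dw_n+\tfrac14\sum_{m\ne n}\coth(z_n-z_m)\,dx, \tag{27}
$$

with independent Brownian motions $w_n$. Its Fokker–Planck equation is that of Ref. [3], with $x$ in place of their $\Gamma t$. Up to a deterministic factor and the unit of time, $\mathcal G$ is the Gram matrix of Brownian motion on $GL(k,\mathbb C)$ started at the identity. The density of $\vec z$ is therefore Eq. (1) [3,4,19]. Weighting by $\operatorname{tr}\mathcal G$ turns it into Eq. (4).

Finally, Eq. (26) with $\varphi(r)=\operatorname{tr}r^2$ shows that the martingale $r(t)$ has mean square displacement $O(1/L)$ within one interval of length $\Theta$. We may thus replace $\lfloor xL\rfloor\Theta$ by $\lfloor x\tau_{\rm P}\rfloor$. This proves part (ii).

### C. Singular values of the full Kraus operator

Let $\rho=\rho(\lfloor x\tau_{\rm P}\rfloor)$. Realize the random subspace as $V=\Xi(k\,\Xi^\dagger\Xi)^{-1/2}$, with $\Xi$ an independent $M\times k$ Gaussian matrix. Relative to $\mathbb E_*$, the law in part (ii) has density $\eta=M\operatorname{tr}(V^\dagger\rho V)$, and $r=MV^\dagger\rho V/\eta$.

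Since $\Xi^\dagger\Xi/M\to1$, the difference $MV^\dagger\rho V-\Xi^\dagger\rho\,\Xi/k$ tends to zero in probability. The second matrix has the same nonzero spectrum as $\hat\rho=\rho^{1/2}\Xi\,\Xi^\dagger\rho^{1/2}/k$. Wick's theorem gives

$$
\mathbb E_\Xi\|\hat\rho-\rho\|^2=1/k,\qquad \mathbb E_\Xi(\operatorname{tr}\hat\rho-1)^2\le1/k .
$$

In particular $\mathbb E|\eta-1|=2\,\mathbb E(1-\eta)_+\le2k^{-1/2}+o(1)$. By the Hoffman–Wielandt inequality, every 1-Lipschitz function $\psi$ on $\ell^2$ with $|\psi|\le1$ satisfies

$$
\limsup_{L\to\infty}\Big|\mathbb E_*\psi(\operatorname{spec}\rho)-\int\psi\,d\mu_{k,x}\Big|\le Ck^{-1/2}. \tag{28}
$$

The laws $\mu_{k,x}$ are therefore Cauchy in the bounded-Lipschitz metric, which is complete. Equation (28) shows that their limit is also the limiting law of $\operatorname{spec}\rho$. This proves part (iii) and completes the proof of the theorem. ∎

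For $\alpha>1$, the sum of $\alpha$th powers is $\ell^2$-continuous on nonnegative sequences of total mass at most one. The quantities $\operatorname{tr}\rho^\alpha$ that determine the Rényi entropies thus have universal limiting laws.

We can also confirm that Eq. (3) gives the time on which purification takes place. The function $\mathcal L\operatorname{tr}r^2=1-2\operatorname{tr}r^3+(\operatorname{tr}r^2)^2$ lies between $(1-\operatorname{tr}r^2)^2$ and $1$. Integrating in $x$ and letting $k\to\infty$ yields

$$
\frac{x}{1+x}\le\lim_{L\to\infty}\gamma(\lfloor x\tau_{\rm P}\rfloor)\le x .
$$

## VI. Conclusion

The exact solution for a weakly monitored quantum dot, weighted by its Born factor, also governs a one-dimensional circuit with nearest-neighbour gates and a fixed density of projective measurements. Global unitary invariance, weak measurements and continuous time are assumed in the dot. In the chain they emerge at the purification time, and the microscopic parameters survive only in $\tau_{\rm P}$.

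The theorem does not cover every case of the conjecture in Ref. [3]. It needs a large constant $\chi$ and a fixed number of measured qubits per site, so it does not treat single-qubit sites with randomly placed measurements. It concerns the Born rule, whose martingale property we used both to bound $\tau_{\rm P}$ from above and to exclude jumps. We have not treated equally weighted records or the von Neumann entropy. Nor have we shown that Eq. (3) agrees asymptotically with the inverse Lyapunov gap, which would require taking $t\to\infty$ before $L\to\infty$.

## References

[1] M. J. Gullans and D. A. Huse, Phys. Rev. X **10**, 041020 (2020).

[2] S. Choi, Y. Bao, X.-L. Qi and E. Altman, Phys. Rev. Lett. **125**, 030505 (2020).

[3] V. B. Bulchandani, S. L. Sondhi and J. T. Chalker, *Random-matrix models of monitored quantum circuits*, arXiv:2312.09216.

[4] J. R. Ipsen and H. Schomerus, J. Phys. A **49**, 385201 (2016).

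[5] F. Gerbino, P. Le Doussal, G. Giachetti and A. De Luca, *A Dyson Brownian motion model for weak measurements in chaotic quantum systems*, arXiv:2401.00822.

[6] A. De Luca, C. Liu, A. Nahum and T. Zhou, *Universality classes for purification in nonunitary quantum processes*, arXiv:2312.17744.

[7] F. Gerbino, D. Kim, G. Giachetti, A. De Luca and X. Turkeshi, *Universal purification dynamics in real non-unitary quantum processes*, arXiv:2603.10751.

[8] B. Magni, F. Gerbino, X. Turkeshi and A. De Luca, *Universal purification dynamics of monitored Clifford circuits*, arXiv:2607.06683.

[9] A. Ahn, *Extremal singular values of random matrix products and Brownian motion on GL(N,C)*, arXiv:2201.11809.

[10] M. McGinley, W. W. Ho and D. Malz, *Measurement-induced entanglement and complexity in random constant-depth 2D quantum circuits*, arXiv:2410.23248.

[11] J. van den Berg, Commun. Math. Phys. **152**, 161 (1993).

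[12] M. McGinley and T. Schuster, arXiv:2511.17172; W.-K. Mok, T. Haug, W. W. Ho and J. Preskill, arXiv:2601.00266; Y. Liu, M. McGinley, T. Schuster and D. Gosset, arXiv:2608.12255.

[13] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups* (Cambridge University Press, 2019).

[14] R. Adamczak, *A note on the Hanson–Wright inequality for random vectors with dependencies*, arXiv:1409.8457.

[15] G. Paouris, Trans. Amer. Math. Soc. **364**, 287 (2012).

[16] B. Collins and P. Śniady, Commun. Math. Phys. **264**, 773 (2006).

[17] D. L. Burkholder, *Explorations in martingale theory and its applications*, in Lecture Notes in Mathematics **1464** (Springer, 1991).

[18] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence* (Wiley, 1986).

[19] L. Jones and N. O'Connell, *Weyl chambers, symmetric spaces and number variance saturation*, ALEA **2**, 91 (2006).
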